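# NP-Complete Morphic Images of Languages Accepted With One Analog Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a binary-state recurrent neural network with one extra analog unit (1ANN) whose self-loop weight $w$ satisfies $0<|w|<1$. Its language can be assembled from cut languages by standard operations, the last of which is a letter-to-letter morphism (Šíma, 2019). The converse was proved only without this morphism, and the closure of 1ANN languages under morphisms was left open. We show that the morphism can lead from polynomial time to NP-completeness. For every rational $w$ such that neither $w$ nor $1/w$ is an integer, we construct a fixed 1ANN with rational weights and self-loop weight $w$ for which it is NP-complete to decide whether an input with wildcards has an accepted completion. The positive instances form a letter-to-letter image of a 1ANN language. For all other rational $w$, every such image is regular, provided that the weights are rational. We also prove two unconditional lower bounds for our NP-complete languages. For $0<w<1$, they are accepted by no 1ANN with real weights and a self-loop weight of absolute value below 1, so the converse of the representation theorem is false. For $w>1$, they are accepted online by no network with real weights and finitely many analog units, so 1ANN languages are not closed under letter-to-letter morphisms.

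*Keywords:* recurrent neural network, cut language, morphism, rational base, NP-completeness

## 1. Introduction

Recurrent networks of threshold gates are equivalent to finite automata (Minsky, 1967), whereas networks of saturated-linear units with rational weights simulate Turing machines (Siegelmann and Sontag, 1995). Šíma (2019) studied a model between these two, the binary-state network with one extra analog unit (1ANN). His main tool is a representation theorem (Theorem 4 there). If the self-loop weight $w$ of the analog unit satisfies $0<|w|<1$, then the language accepted online has the form

$$h\big((\mathcal L\cap R_0)^*\cdot\mathcal L\cap R\big). \tag{1}$$

Here $R_0$ and $R$ are regular, $h$ is a letter-to-letter morphism, and $\mathcal L$ is built from cut languages, which compare a number written in base $1/w$ with a threshold (Šíma and Savický, 2018). Rational weights give a rational base, rational digits and rational thresholds. It follows from (1) that the language is then context-sensitive, and even regular if $1/w$ is a positive integer.

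In the opposite direction, every language of the form (1) *without* $h$ is accepted by a 1ANN (Theorem 5 there). The morphism had to be dropped because it was not known whether 1ANN languages are closed under morphisms. Later work compared the model with deterministic context-free languages and with networks that have more analog units (Šíma, 2020, 2021). To our knowledge, the closure question has remained open.

In this paper, we answer it negatively and determine how much the morphism can add. For networks with rational weights we obtain a dichotomy (Theorem 2). If $w$ or $1/w$ is an integer, all letter-to-letter images are regular. For every other rational $w$, all of them are in NP and one of them is NP-complete. In particular, (1) describes an NP-complete language already in base $3/2$ with rational parameters. The hard problem is a basic verification task for a single fixed network: given an input in which some letters are unknown, decide whether it can be completed to an accepted one. We add two lower bounds that need no complexity assumption and allow real weights (Theorem 3). The first refutes the converse of the representation theorem, and the second refutes closure under morphisms for the class of all 1ANN languages.

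Related hardness results use resources that are missing here. Verifying ReLU networks is NP-complete when the network belongs to the instance (Katz et al., 2017). Letter-to-letter images of real-time languages capture nondeterministic linear time when several stacks are available (Book and Greibach, 1970). The closest result we know is the NP-completeness of the subset sum problem in the Baumslag–Solitar group $BS(1,2)$ (Myasnikov et al., 2015), where a single register can be both doubled and halved. A 1ANN has only one multiplier and must apply it at every letter. A block of $\ell$ letters controls only $O(\ell)$ digits of its own contribution to the register. Thus, writing $n$ numbers at a common scale in the direct way takes blocks of geometrically growing length.

We avoid this growth by computing modulo a lattice that is generated by a long run of wildcards. The reduction then needs many of the numbers $q^{i+e}/p^i$, for a common $e$, to be far from all fractions with small denominators. Little is known about individual powers of a rational number modulo one. However, the exponent pairs for which the requirement fails form disjoint triangles of the same orientation, and such triangles cannot fill a region efficiently. The latter fact goes back to Eggleston (1953). We prove a discrete version that suffices for a polynomial-time reduction (Theorem 1).

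Section 2 defines the model and constructs the network. Section 3 contains the number-theoretic tools. The dichotomy is proved in Section 4 and the unconditional lower bounds in Section 5. Section 6 lists open problems.

## 2. Neural Language Acceptors and Inputs With Wildcards

We use the model of Šíma (2019). A *1ANN* has units $1,\dots,s$ with real weights $w_{ji}$ and biases $w_{j0}$. The state $y_s$ of the *analog* unit lies in $[0,1]$, and all other states are binary. When unit $j$ is updated, it computes $\xi_j=w_{j0}+\sum_i w_{ji}y_i$. A binary unit then takes the state $H(\xi_j)$, which is 1 if $\xi_j\ge0$ and 0 otherwise. The analog unit takes the state $\sigma(\xi_s)=\min(1,\max(0,\xi_s))$. We call $w_{ss}$ the *self-loop weight*.

The network starts in a fixed state with $y_s=0$. Each letter is held in one-hot encoding on the input units for a constant number $d$ of steps. In these steps, fixed sets $V_1,\dots,V_d$ of non-input units are updated one after another, each set in parallel. The analog unit belongs only to $V_d$. A word of length $n$ is accepted if the binary unit out has state 1 after $nd$ steps. An *online network* is defined in the same way, except that it may have any finite number of analog units, belonging to any of the sets $V_t$.

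A *pattern* is a word over $\Sigma\cup\{?\}$. Its *completions* are obtained by replacing each wildcard $?$ with a letter of $\Sigma$. For $L\subseteq\Sigma^*$, let $L^?$ be the set of patterns that have a completion in $L$.

If a 1ANN accepts $L$, then $L^?$ is a letter-to-letter image of a 1ANN language. Indeed, duplicate each input unit together with its outgoing weights. The new network accepts the words over $\Sigma\times\{0,1\}$ whose first track is in $L$. The morphism $(x,0)\mapsto x$, $(x,1)\mapsto\,?$ maps this language onto $L^?$.

Now let $w$ be a rational number such that neither $w$ nor $1/w$ is an integer. Equivalently,

$$|w|\in\{q/p,\ p/q\}\quad\text{for coprime integers } p>q\ge2. \tag{2}$$

We use the *digits* $A=\{-pq,\dots,pq\}$ and the alphabet $\Sigma=A\cup\{\mathsf{on},\mathsf{off},\oplus,\ominus\}$. In a word $x_0\dots x_{n-1}\in\Sigma^*$, the *gate is open* at position $k$ if $x_0\dots x_{k-1}$ contains an $\mathsf{on}$ that is not followed there by any $\mathsf{off}$. The *effective digit* $a_k$ equals $x_k$ if $x_k\in A$ and the gate is open at $k$, and it equals 0 otherwise. Put

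$$Y_0=0,\qquad Y_{k+1}=w\,(Y_k+a_k). \tag{3}$$

The letters $\oplus$ and $\ominus$ are *tests*. The language $L_w$ consists of the words that pass all their tests, which means that $Y_k\ge0$ whenever $x_k=\oplus$, and $Y_k\le0$ whenever $x_k=\ominus$.

**Lemma 1** *For every $w$ satisfying (2), $L_w$ is accepted by a 1ANN with rational weights and self-loop weight $w$.*

*Proof.* Write $[x]$ for the state of the input unit of letter $x$. We use binary units $m_a$ for $a\in A$, and five more named $+$, $-$, gate, init and out. Among the non-input units, only init and out are initially active. Let $C=p^2q$ and $\hat y=y_s+\frac12y_{\rm init}$. We take $d=2$. The updates in $V_1$ are

$$y_{m_a}\leftarrow H([a]+y_{\rm gate}-2),\qquad y_+\leftarrow H\big(\hat y+\tfrac12-[\oplus]\big),\qquad y_-\leftarrow H\big(\tfrac32-\hat y-[\ominus]\big),$$

and those in $V_2$ are

$$y_{\rm out}\leftarrow H(y_{\rm out}+y_++y_--3),\qquad y_{\rm gate}\leftarrow H(y_{\rm gate}+[\mathsf{on}]-[\mathsf{off}]-1),$$

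$$y_{\rm init}\leftarrow H(-1),\qquad y_s\leftarrow\sigma\Big(\tfrac12+w\big(\hat y-\tfrac12\big)+\frac{w}{2C}\sum_{a\in A}a\,y_{m_a}\Big).$$

The last sum is the effective digit. We claim that $\hat y=\sigma\big(\frac12+\frac{Y_k}{2C}\big)$ before the letter $x_k$ is read. This holds for $k=0$, and the induction step is immediate if $|Y_k|\le C$. For $|w|<1$ this is always the case, because $|w|(C+pq)\le C$. If $|w|>1$ and $|Y_k|>C$, the unit computes with $C\operatorname{sgn}Y_k$ in place of $Y_k$. Since $|w|(C-pq)\ge C$, both results have the same sign and absolute value at least $C$, which proves the claim.

Hence $\hat y-\frac12$ has the sign of $Y_k$, and out stays active exactly as long as no test fails. □

The sign of $w$ is immaterial. Negating the digits and exchanging $\oplus$ with $\ominus$ at all odd positions, while replacing $w$ with $-w$, turns $Y_k$ into $(-1)^kY_k$. This transformation therefore maps $L_w^?$ bijectively onto $L_{-w}^?$. In all constructions below we assume $w>0$.

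We assign the *weight* $w^{-k}$ to position $k$. By (3), a test at position $t$ checks the sign of the *sum* $\sum_{k<t}a_kw^{-k}$. Only the ratios of the position weights matter.

**Example 1** For $w=2/3$, the first positions have weights $1,\frac32,\frac94$. The pattern $\mathsf{on}\;3\;?\;\oplus\;\ominus$ belongs to $L_w^?$, since the digit $-2$ makes the sum zero. The pattern $\mathsf{on}\;1\;?\;\oplus\;\ominus$ does not, since $\frac32+\frac94a\ne0$ for all integers $a$.

## 3. Rational Bases and Powers Modulo One

Throughout this section, $p$ and $q$ are fixed as in (2), and $\kappa=\log q/\log p\in(0,1)$.

### 3.1. Blocks and Probes

A *block* is an interval of $\ell+1$ positions. Its *range* $W$ is the largest weight of these positions, so its weights are $W(q/p)^k$ for $k=0,\dots,\ell$. Its *resolution* is $Wp^{-\ell}$, which equals its smallest weight times $q^{-\ell}$. Its *value* is the weighted sum of the digits written in it. The next lemma is a variant of the usual representation of integers in a rational base (Akiyama et al., 2008).

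**Lemma 2** *The value of a block is an integer multiple of its resolution. For every integer $N$ with $|N|\le p^\ell$, one can compute in polynomial time digits from $A$ that give the block the value $NWp^{-\ell}$.*

*Proof.* The first statement holds because every weight in the block is such a multiple. For the second, we need $N=\sum_{k=0}^\ell a_kq^kp^{\ell-k}$. Since $q$ is invertible modulo $p$, we can choose $a_j\in\{0,\dots,p-1\}$ successively for $j=\ell,\dots,1$ so that $p^{\ell-j+1}$ divides $N-\sum_{k\ge j}a_kq^kp^{\ell-k}$. Then $a_0=Np^{-\ell}-\sum_{k\ge1}a_k(q/p)^k$ is an integer, and $|a_0|\le1+(p-1)q/(p-q)\le pq$. □

Thus a block can approximate any number in $[-W,W]$ to within its resolution. For real $z$ and $\rho>0$, a *$(z,\rho)$-probe* is a factor

$$\mathsf{on}\;B\;\oplus\;B'\;\ominus$$

in which the blocks of digits $B$ and $B'$ have values within $\rho$ of $4\rho-z$ and of $-8\rho$, respectively. Such digits exist if both resolutions are at most $\rho$ and the ranges are at least $|4\rho-z|$ and $8\rho$, respectively.

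**Lemma 3** *Let $S$ be the sum accumulated before a $(z,\rho)$-probe. Both tests of the probe are passed if $|S-z|\le\rho$, and at least one fails if $|S-z|\ge7\rho$.*

*Proof.* The sum at $\oplus$ is within $\rho$ of $S-z+4\rho$. The sum at $\ominus$ is within $2\rho$ of $S-z-4\rho$. □

### 3.2. Spreading Numbers

For an integer $K\ge2$, put $\varepsilon=1/(2qK^6)$. Given a rational $\theta>0$, let $a/b$ be the last convergent of its continued fraction with $b\le1/\varepsilon$. Either $a/b=\theta$ or the next denominator exceeds $1/\varepsilon$, so

$$|\theta-a/b|<\varepsilon/b. \tag{4}$$

We call $\theta$ *$K$-spreading* if $b>K$. The Euclidean algorithm tests this in polynomial time.

**Lemma 4** *Given a $K$-spreading $\theta$ and a rational $\tau$, one can compute in polynomial time an integer $N$ with $0\le N<1/\varepsilon$ such that $N\theta-\tau$ is at distance less than $2/K$ from an integer.*

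*Proof.* Take $0\le N<b$ with $Na\equiv\lfloor b\tau\rfloor\pmod b$. By (4), $|N\theta-Na/b|<\varepsilon<1/K$. Moreover, $|\lfloor b\tau\rfloor/b-\tau|<1/b<1/K$. □

### 3.3. A Packing of Triangles

The following theorem is the core of the reduction. It is essential that its constants do not depend on $K$.

**Theorem 1** *There are $\delta>0$ and $T_0$, depending only on $p$ and $q$, with the following property. For all integers $K\ge2$ and $T\ge\max(T_0,2\log_2K)$, there is an integer $e$ with $T^2-T<e<2T^2$ such that $q^{i+e}/p^i$ is $K$-spreading for at least $T^\delta$ values $i\in\{1,\dots,T\}$.*

*Proof.* Write the reduced denominator of a rational number as $b_pb_qb_0$, where $b_p$ collects its prime factors that divide $p$, and $b_q$ collects those that divide $q$. Let $F$ be the set of rationals with $b_p,b_q,b_0\le K$. This set contains all fractions with denominator at most $K$ and is closed under multiplication by integers. Its distinct elements differ by at least $K^{-6}$.

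Put $\theta_{ij}=q^j/p^i$. We call $i$ the column and $j$ the row of the point $(i,j)$, with rows numbered upwards. For $r\in\mathbb Q$, define

$$\Delta_r=\{(i,j)\in\mathbb Z^2 \mid i\le T,\ r\theta_{ij}\in F,\ |1-r|\,\theta_{ij}<\varepsilon\}.$$

These sets are pairwise disjoint, because at most one element of $F$ is within $\varepsilon$ of $\theta_{ij}$. A point with $i\le T$ is *good* if it lies in none of them. For a good point, $\theta_{ij}$ is $K$-spreading, since otherwise (4) would place the point in $\Delta_r$ for $r=a/(b\theta_{ij})$. We also have

$$(i,j)\in\Delta_r\quad\Longrightarrow\quad(i,j+1)\text{ is good or lies in }\Delta_r. \tag{5}$$

Indeed, if $(i,j+1)\in\Delta_{r'}$, then $r\theta_{i,j+1}$ and $r'\theta_{i,j+1}$ both lie in $F$ and differ by less than $(q+1)\varepsilon\le K^{-6}$. Hence $r=r'$.

Let $I=\{i \mid \log_pK<i\le T\}$, so that $|I|\ge T/2$. We count the good points in the box

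$$\mathcal B=I\times\{T^2+1,\dots,2T^2\}.$$

Assume $T\ge1/\kappa$. Then $\theta_{ij}\ge1$ on $\mathcal B$, so $\Delta_0$ misses $\mathcal B$. In the rows $j\ge0$, the set $\Delta_1$ consists exactly of the columns $i\le\log_pK$, so it also misses $\mathcal B$. From now on, a *triangle* is a set $\Delta_r$ that meets $\mathcal B$.

*The shape of a triangle.* Consider the denominator of $r\theta_{ij}$. Its factor $b_0$ is constant. Its factor $b_p$ depends only on $i$ and is nondecreasing. Its factor $b_q$ depends only on $j$, is nonincreasing, and is unbounded as $j\to-\infty$. Therefore

$$\Delta_r=\{(i,j) \mid i\le i_1,\ j\ge j_0,\ |1-r|\,\theta_{ij}<\varepsilon\} \tag{6}$$

for some $i_1\le T$ and $j_0$. Let $j_1$ be the top row of the triangle. Each of the rows $j_0,\dots,j_1$ meets it in an interval ending at column $i_1$. We call the interval in row $j_0$ the *base* and $\operatorname{ht}(\Delta_r)=j_1-j_0+1$ the *height*. The points of the triangle in row $j$ have *rank* $j_1-j+1$.

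Since $\varepsilon/q\le|1-r|\theta_{i_1j_1}<\varepsilon$, the row of rank $y$ contains column $i_1-k$, for $k\ge0$, if $p^k\le q^{y-1}$, and only if $p^k<q^y$. It thus has between $\lfloor\kappa(y-1)\rfloor+1$ and $y$ points. In particular,

$$\kappa y/2\ \le\ \text{the number of points of rank }y\ \le\ y. \tag{7}$$

To bound the height, let $j=\max(j_0,0)$. The numbers $\theta_{i_1j}$ and $r\theta_{i_1j}$ are distinct and have denominators at most $p^T$ and $K^3$. Hence

$$q^{j_1-j}p^{-T}K^{-3}\le|1-r|\,\theta_{i_1j_1}<\varepsilon,$$

which gives $j_1-j+1<T/\kappa$. As $j_1>T^2\ge T/\kappa$, we get $j>0$ and so $j=j_0$. Thus every triangle lies in positive rows and has height at most $\Lambda=\lceil T/\kappa\rceil$. Being disjoint from $\Delta_1$, it lies in the columns $I$.

Extend $\mathcal B$ by $2\Lambda$ rows downwards and $\Lambda$ rows upwards. The resulting box $\mathcal B^+$ contains all the triangles. Let $U$ be the number of its points that lie in no triangle. For an integer $z\ge0$, let $X(z)$ be $U$ plus the number of points of rank at most $z$, and put

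$$E(z)=\sum_\Delta\max(\operatorname{ht}(\Delta)-z,\,0),\qquad G(z)=U+\sum_{y=0}^{z-1}E(y),$$

where $\Delta$ runs over the triangles. A triangle $\Delta$ contributes exactly $1+2+\dots+\min(\operatorname{ht}(\Delta),z)$ to $\sum_{y<z}E(y)-zE(z)$. So (7) gives

$$X(z)\le G(z)-zE(z). \tag{8}$$

*Points below a base have small rank.* Let $z\ge z_0=\lceil2/\kappa\rceil$ and $x=\lfloor\kappa z/2\rfloor$, so that $\kappa z/4\le x\le z$. Consider a triangle $\Delta$ of height greater than $z$ with its base in row $j_0$. Discard the last $x$ points of the base. By (7), at least $\kappa(\operatorname{ht}(\Delta)-z)/2$ points remain. The *shadow* of $\Delta$ consists of the points $(i,j_0-t)$, where $(i,j_0)$ is a remaining point and $1\le t\le x$. It is contained in $\mathcal B^+$.

Suppose that a shadow point $(i,j_0-t)$ lies in a triangle $\Delta'$. Then $\Delta'\ne\Delta$, and the last column of $\Delta'$ is some $i'\ge i$. We claim that the point has rank at most $t$. Otherwise $\Delta'$ reaches row $j_0$ and contains $(i',j_0)$. If $i'>i+t$, then by (6) it also contains $(i+t,j_0)$, because $\theta_{i+t,j_0}=(q/p)^t\theta_{i,j_0-t}$. In either case $\Delta'$ contains $(\min(i',i+t),j_0)$. This point belongs to the base of $\Delta$, which contradicts disjointness. Hence every shadow point is counted by $X(z)$.

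The shadows of two triangles of height greater than $z$ are disjoint. For if they shared a point, both bases would meet its column, and the lower of these two base points would lie in the other triangle's shadow while having rank greater than $z$. Summing the sizes of the shadows, we obtain

$$X(z)\ge\frac{\kappa^2}{8}\,zE(z)\qquad\text{for }z\ge z_0. \tag{9}$$

*Counting the good points.* Put $\gamma=1/(1+\kappa^2/8)<1$. By (8) and (9), $E(z)\le\gamma G(z)/z$, and so $G(z+1)\le(1+\gamma/z)\,G(z)$ for $z\ge z_0$. As $2\le z_0\le\Lambda$, it follows that

$$T^3/2\le|\mathcal B^+|=X(\Lambda)\le G(\Lambda)\le G(z_0)\,\Lambda^\gamma.$$

By (5), there is a good point of $\mathcal B^+$ directly above each column of each triangle, and these points are distinct. With (7), this gives $\kappa E(0)/2\le U$. Therefore $G(z_0)\le U+z_0E(0)\le(1+2z_0/\kappa)\,U$. We conclude that $U\ge\alpha T^{3-\gamma}$ for some $\alpha>0$ depending only on $\kappa$.

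A point of $\mathcal B$ that lies in no triangle is good. Hence $\mathcal B$ has at least $U-3\Lambda T$ good points, which is at least $\frac\alpha2T^{3-\gamma}$ for large $T$. On $\mathcal B$, the difference $e=j-i$ takes at most $2T^2$ values, all strictly between $T^2-T$ and $2T^2$. One of these values is shared by at least $\frac\alpha4T^{1-\gamma}$ good points. The theorem follows with $\delta=(1-\gamma)/2$ and a sufficiently large $T_0$. □

## 4. The Dichotomy Theorem for Morphic Images

**Theorem 2** *Let $w\in\mathbb Q$, and let $\mathcal M_w$ be the class of letter-to-letter images of languages accepted by 1ANNs with rational weights and self-loop weight $w$.*

1. *If $w$ or $1/w$ is an integer, then every language in $\mathcal M_w$ is regular.*
2. *Otherwise $\mathcal M_w\subseteq\mathrm{NP}$, and the language $L_w^?\in\mathcal M_w$ is NP-complete under polynomial-time many-one reductions.*

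*Proof.* *Part 1.* If $w\in\mathbb Z$, the analog state stays in the finite set $\frac1N\mathbb Z\cap[0,1]$, where $N$ is a common denominator of the weights and biases.

If $1/w\in\mathbb Z$, let $N$ be a common denominator of all ratios $w_{ji}/w_{js}$ with $w_{js}\ne0$ and $0\le i\le s$. Divide $[0,1]$ into *cells*, namely the points of $\frac1N\mathbb Z$ and the open intervals between them. For fixed binary states, each binary update is constant on every cell. Moreover, $\xi_s=w(y_s+c)$ with $c\in\frac1N\mathbb Z$, so $\xi_s\in\frac1N\mathbb Z$ implies $y_s\in\frac1N\mathbb Z$. Hence the analog update maps each cell into a cell.

In both cases a finite automaton simulates the network, and morphisms preserve regularity.

*Part 2.* With rational weights, the analog state has $O(n)$ bits after $n$ letters. A preimage can thus be guessed and checked in polynomial time, so $\mathcal M_w\subseteq\mathrm{NP}$. By Section 2, $L_w^?\in\mathcal M_w$, and it suffices to prove hardness for $w>0$.

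We reduce from Subset Sum (Karp, 1972). Given positive integers $c_0,c_1,\dots,c_n$ in binary, this problem asks whether

$$\sum_{m=1}^n\chi_mc_m=c_0\quad\text{for some }\chi_1,\dots,\chi_n\in\{0,1\}. \tag{10}$$

*Parameters.* Put $M=1+\sum_{m=0}^nc_m$ and $K=16nM$. Let $\ell$ be the least integer with $p^\ell\ge1/\varepsilon=2qK^6$. Let $T$ be the least integer that is at least $T_0$, $2\log_2K$ and $((n+1)(\ell+3))^{\lceil1/\delta\rceil}$. Then $T$ is polynomial in the size of the instance.

By exhaustive search, we find $e$ with $T^2-T<e<2T^2$ such that $q^{i+e}/p^i$ is $K$-spreading for at least $(n+1)(\ell+3)$ indices $i\in\{1,\dots,T\}$. Theorem 1 guarantees success. Taking every $(\ell+3)$th of these indices, we obtain $i_1<\dots<i_n$ with

$$i_1\ge\ell+3,\qquad i_{m+1}-i_m\ge\ell+3,\qquad i_n\le T-3. \tag{11}$$

Put $\theta_m=q^{i_m+e}/p^{i_m}$. Lemma 4 provides integers $0\le N_m\le p^\ell$ such that

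$$N_m\theta_m-\frac{c_m}{M}\ \text{ is within }\ \frac1{8nM}\ \text{ of an integer.} \tag{12}$$

Let $D=e+\ell$. We have $D>T^2-T$, $n\le T$ and $8M\le2^T$. After enlarging the constant $T_0$, we may therefore assume

$$(p/q)^D\ge n+2\qquad\text{and}\qquad q^{\kappa D}\ge8Mp^{T+5}. \tag{13}$$

*The pattern.* The pattern contains a *free block* of $D+1$ wildcards, directly preceded by $\mathsf{on}$. Next to the lightest position of this block lies a *zone* of $T$ still lighter positions.

- If $w<1$, the zone occupies positions $0,\dots,T-1$ and the free block occupies $T,\dots,T+D$. The letter $\mathsf{on}$ is the last letter of the zone.
- If $w>1$, the letter $\mathsf{on}$ is at position 0, the free block occupies $1,\dots,D+1$, and the zone occupies the next $T$ positions.

We measure distances from the lightest position of the free block, and denote its weight by $W_0$. The free block has resolution $\mu=W_0q^{-D}$. The zone position at distance $t$ has weight $W_0(q/p)^t$.

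For $m=1,\dots,n$, the $m$th *item* is the block at distances $i_m-\ell,\dots,i_m$ in the zone. Its resolution is

$$W_0(q/p)^{i_m}q^{-\ell}=\mu\theta_m.$$

By Lemma 2, we fill it with digits of value $\mu N_m\theta_m$. Directly before it, in reading order, we write $\mathsf{off}\;?$. By (11), these letters fit into the zone and nothing overlaps. All unused zone positions get the digit 0.

The pattern ends with a $(z,\rho)$-probe, where

$$z=\mu c_0/M,\qquad\rho=\mu/(8M).$$

It suffices to give both blocks of the probe resolution at most $\rho$ and range at least $\mu$.

- If $w<1$, both ranges exceed $W_0\ge\mu$. A block of $\ell'+1$ positions starting at position $t$ has resolution $w^{-t}q^{-\ell'}$, so some $\ell'=O(t+D+\log M)$ is enough. We choose the two lengths one after the other.
- If $w>1$, both blocks get $\ell'+1$ positions, where $\ell'$ is the least integer with $p^{\ell'}\ge8Mq^D$. Their resolutions are at most $W_0p^{-\ell'}\le\rho$. Their ranges are at least $W_0(q/p)^{T+\ell'+4}\ge\mu q^{\ell'}/(8Mp^{T+5})$. This is at least $\mu$ by (13), because $\ell'\ge\kappa D$.

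The whole pattern is constructed in polynomial time.

*Correctness.* Consider any completion. Let $\chi_m=1$ if the wildcard before the $m$th item is replaced by $\mathsf{on}$, and $\chi_m=0$ otherwise. This wildcard is read with the gate closed, so it adds nothing to the sum. The item then adds $\chi_m\mu N_m\theta_m$. Whatever letters fill the free block, its effective digits add $k\mu$ for some $k\in\mathbb Z$. The sum before the probe is therefore

$$S=\mu\Big(k+\sum_m\chi_mN_m\theta_m\Big).$$

By (12),

$$\frac{S-z}{\mu}=\frac{\sum_m\chi_mc_m-c_0}{M}+k+k_\chi+\eta_\chi, \tag{14}$$

where $k_\chi\in\mathbb Z$ and $\eta_\chi$ depend only on $\chi_1,\dots,\chi_n$, and $|\eta_\chi|\le1/(8M)$.

Suppose that (10) has no solution. Then the numerator on the right of (14) is a nonzero integer of absolute value less than $M$. Hence $|S-z|\ge7\rho$, and every completion is rejected by Lemma 3.

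Conversely, let $\chi_1,\dots,\chi_n$ solve (10). Replace the wildcards before the items by $\mathsf{on}$ or $\mathsf{off}$ accordingly. For $k=-k_\chi$ we have $|S-z|\le\rho$. Each item has value at most $W_0=\mu q^D$, so $|k|\le nq^D+2\le p^D$ by (13). By Lemma 2, the free block can be filled with digits of value $k\mu$. The only tests in this completion are those of the probe, and they are passed by Lemma 3. □

Since letter-to-letter morphisms compose, the representation theorem gives the following consequence.

**Corollary 1** *For every rational non-integer base $\beta$ with $|\beta|>1$, some language of the form (1) with base $\beta$, rational digits and rational thresholds is NP-complete. Unless $\mathrm P=\mathrm{NP}$, no online network with rational weights accepts it.*

*Proof.* Take $L_w^?$ for $w=1/\beta$. Online networks with rational weights can be simulated in polynomial time. □

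## 5. The Failure of the Reverse Implication

We now prove lower bounds that hold for arbitrary real weights and need no complexity assumption. They rest on the fact that a pattern can store a set whose membership queries are short.

**Lemma 5** *Let $w>0$ satisfy (2), let $\ell$ be sufficiently large, and put $N=\lfloor2^{\ell/2}\rfloor$. There are words $v_1,\dots,v_N$ of length $O(\ell)$ and patterns $u_J$ such that*

$$u_Jv_c\in L_w^?\quad\text{iff}\quad c\in J.$$

*Here $J$ runs over all two-element subsets of $\{1,\dots,N\}$ if $w<1$, and over all subsets if $w>1$.*

*Proof.* Scale the position weights so that the first position after $u_J$ has weight 1. Put $\rho=p^{-\ell}$ and $z_c=8\rho(N+c)$. The word $v_c$ is a $(z_c,\rho)$-probe. The pattern $u_J$ is a concatenation of factors $\mathsf{off}\;?\;B_c$ for $c\in J$, where the block $B_c$ has a value within $\rho$ of $z_c$. We first check that all these blocks exist.

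If $w<1$, give both blocks of $u_J$ exactly $\ell+1$ positions. Their resolutions are at most $\rho$. Their ranges are at least $(q/p)^{\ell+4}$, which exceeds $z_N=16N\rho$ for large $\ell$. The blocks of the probe have range at least 1, and they reach resolution $\rho$ with $O(\ell)$ positions.

If $w>1$, construct $u_J$ from right to left. Extending a block to the left makes its resolution arbitrarily small and its range arbitrarily large, so each $B_c$ can be chosen in turn. Give both blocks of the probe $\ell+1$ positions. Their resolutions are at most $\rho$, and for large $\ell$ their ranges satisfy $q/p\ge z_N$ and $(q/p)^{\ell+3}\ge8\rho$.

If $c\in J$, open the gate for $B_c$ alone. The probe is then passed by Lemma 3. If $c\notin J$, the sum after any completion of $u_J$ is 0, or is within $\rho$ of some $z_{c'}$ with $c'\ne c$, or is at least $2(z_1-\rho)=z_N+14\rho$. In each case it differs from $z_c$ by at least $7\rho$, and the probe fails. □

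The next proof counts the states that short suffixes can distinguish. This method is due to Hartmanis and Stearns (1965), and Moore (1998) used such counting for real-time analog recognizers. The estimate in its first part is the standard argument for zero entropy of piecewise non-expanding maps (cf. Buzzi, 2001).

**Theorem 3** *Let $w>0$ satisfy (2).*

1. *If $w<1$, then no 1ANN with real weights and $|w_{ss}|<1$ accepts $L_w^?$.*
2. *If $w>1$, then no online network with real weights accepts $L_w^?$, whatever its number of analog units.*

*Proof.* Suppose that a network accepts $L_w^?$. The *profile* of a state of its non-input units is the set of indices $c$ such that $v_c$ is accepted from this state. By Lemma 5, there are at least $\binom N2$ profiles if $w<1$, and $2^N$ profiles if $w>1$.

*Part 1.* Fix an integer $b\ge1$. There is a finite set $Z$ with $\{0,1\}\subseteq Z\subset[0,1]$ that has the following property. Start from any binary state, read any word of length $t\le b$, and let the initial analog state vary in one component of $[0,1]\setminus Z$. Then the final binary state is constant, and the final analog state is an affine function with slope of absolute value at most $|w_{ss}|^t$.

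Now fix a binary state and read a word of length $m$ in chunks of $b$ letters. We maintain a partition of the initial analog states into intervals on which the current binary state is constant and the current analog state is affine. One chunk splits an interval into at most $2|Z|+1$ intervals. After a number of chunks that depends only on the network and on $b$, the image of every interval is shorter than the smallest gap in $Z$. From then on, one chunk splits an interval into at most three.

The final partition thus has at most $C_b\,3^{m/b}$ intervals, for a constant $C_b$ independent of the word. Since $b$ is arbitrary, acceptance is constant on each of $2^{o(m)}$ intervals covering $[0,1]$. The common refinement of these partitions for $v_1,\dots,v_N$ has at most $N2^{o(\ell)}$ intervals. Hence there are at most $2^sN2^{o(\ell)}$ profiles, which is less than $\binom N2$ for large $\ell$.

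*Part 2.* Let the network have $k$ analog units, and fix a binary state. The computation on $v_c$ from an analog state $y\in[0,1]^k$ is described by a ternary decision tree of depth $O(\ell)$, whose nodes test the signs of affine functions of $y$. The trees for $v_1,\dots,v_N$ together involve $\nu=2^{O(\ell)}$ such functions. These have $O(\nu^k)$ sign patterns on $\mathbb R^k$, and the sign pattern determines the profile. Hence there are $2^{O(\ell)}$ profiles, which is less than $2^N$ for large $\ell$. □

**Corollary 2** *The language $L_{2/3}^?$ has the form (1) with rational parameters, but no 1ANN with real weights and $0<|w_{ss}|<1$ accepts it. The language $L_{3/2}^?$ is a letter-to-letter image of a language accepted by a 1ANN with rational weights, but no 1ANN with real weights accepts it.*

## 6. Conclusion

The partial converse of the representation theorem cannot be extended to a full one, and 1ANN languages are not closed under letter-to-letter morphisms. With rational weights, the self-loop weight alone decides whether all morphic images are regular or some are NP-complete. In particular, an upper bound derived solely from the representation (1) with rational parameters must allow NP-complete languages, although the networks themselves can be simulated in polynomial time.

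Several questions remain. For $|w|<1$, our unconditional lower bound covers only 1ANNs with $|w_{ss}|<1$. Its extension to all online networks with rational weights assumes $\mathrm P\ne\mathrm{NP}$. We made no attempt to optimize the exponent $\delta$ in Theorem 1, which governs the degree of the reduction. Finally, a Pisot base $\beta$ with weights in $\mathbb Q(\beta)$ gives only regular languages (Šíma, 2019, Corollary 1). We do not know which irrational algebraic bases admit NP-complete images.
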